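# Ascending Auctions for Fisher Markets with Complements

Claude

*Autonomous unpublished manuscript*

**Abstract** Ascending auctions are known to find market equilibria when goods are gross substitutes. We examine what they can do in Fisher markets with arbitrary continuous, nonnegative, nondecreasing concave utilities. Prices are linear and anonymous, and consumers truthfully report their Gale demands, i.e., the bundles maximizing their logarithmic revenues. We construct an ascending auction with polynomially many rounds. It yields a 4.15-approximate Fisher equilibrium, and also an allocation with almost half of the maximal Nash welfare. We then determine exactly what is gained by letting prices fall. If the largest logarithmic price decreases of the individual rounds add up to at most $M$, the optimal worst-case duality gap, over all numbers of goods, is $e^{-M}$ per unit of wealth. For a gap of $\varepsilon$, price cuts worth $(1+o(1))\ln\frac1\varepsilon$ times the total wealth are sufficient and, in the worst case, necessary. No ascending auction guarantees more than $1-1/e$ of the maximal Nash welfare. If consumers instead report their usual demands under fixed budgets, no ascending auction approximates Fisher equilibrium within any constant factor. All lower bounds allow randomization and any finite number of rounds.

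**Keywords** Fisher equilibrium · Gale demand · Ascending auction · Complementary goods · Nash welfare · Lower complexity bounds

**Mathematics Subject Classification** 91B26 · 91B50 · 90C25

## 1 Introduction

In a Fisher market, consumers with given wealths compete for fixed supplies of divisible goods. For concave utilities that are homogeneous of degree one, the equilibria are the primal–dual solutions of a convex problem, the maximization of Nash welfare [1, 2]. Nesterov and Shikhman [3] applied this approach to general concave utilities. Their consumers choose *Gale demands*, and their auction drives the duality gap of the convex problem to zero. Garg, Tao and Végh [4] later proved that the solutions of this problem are 2-approximate Fisher equilibria.

The prices in [3] move both up and down. In an auction in the usual sense, they only rise. Such auctions work for substitutes [5–7]. For divisible goods, Garg and Kapoor [8] treated linear utilities, and Garg, Husić and Végh [9] covered all weak gross substitutes demands. The latter authors suspected that auction algorithms are confined to this class. The obstacle is clear: a rising price may destroy the demand for a complementary good, whose own price can no longer be corrected. For indivisible goods and quasilinear bidders, ascending auctions with item prices may capture only a vanishing fraction of the welfare [10]. The guarantee for the combinatorial clock auction in [11] deteriorates with the numbers of goods and bidders and with the bundle size.

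Our goal is to find out how close to equilibrium rising prices can get under arbitrary complementarities, and how far prices must fall to get closer. We normalize the total wealth to one. For continuous, nonnegative, nondecreasing concave utilities of $n$ goods, we prove the following.

1. **Rising prices give constant factors.** An ascending auction with Gale demands stops after $O(\varepsilon^{-5}n^2\ln n)$ rounds. It finds an allocation with $\frac12-O(\varepsilon)$ of the maximal Nash welfare, and a $(4.147+O(\varepsilon))$-approximate Fisher equilibrium (Theorem 4.1).
2. **The value of falling prices is exactly exponential.** Call *markdown* the sum, over all rounds, of the largest logarithmic price decrease. With markdown $M\ge0$, the optimal duality gap, in the worst case over all $n$, equals $e^{-M}$ (Corollary 5.1). In particular, our ascending auction has the optimal gap, up to $O(\varepsilon)$.
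3. **Accurate prices must overshoot.** Gap $\varepsilon$ requires, in the worst case, price cuts of total value $(1+o(1))\ln\frac1\varepsilon$, and this amount suffices (Theorems 4.2 and 5.2). Without cuts, no more than $1-1/e$ of the maximal Nash welfare can be guaranteed (Theorem 5.3).
4. **The bidding rule matters.** If consumers report their usual demands under fixed budgets, every ascending auction has approximation factor $\Omega(\sqrt{\log n})$ (Theorem 5.4).

The last result separates the two ways of setting utility prices discussed in [3]. Wealth/utility ratios allow constant factors with rising prices, whereas inverse shadow prices do not.

We borrow several tools. Price adjustment as descent on a dual objective appears in [3, 12, 13]. We use multiplicative weights [14] to choose the *increments* of prices. Applying a learning rule to increments comes from the quasi-monotone method [15], which underlies [3]; see also [16]. Multiplicative updates of the prices themselves, as in [17], rely on renormalization, which is a markdown in our sense. Nested sets are a standard source of lower bounds in online covering [18]. The main new points are two matching estimates. Concavity makes overdemand exponentially large in the consumers' excess logarithmic revenue (Lemma 4.2). Conversely, every auction has to pay for information by driving up the utility price (Lemma 5.1).

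Unlike the procedures in [3, 9], our auction uses a central clock. We do not study strategic bidding. We also do not determine the best constants for Nash welfare and for approximate Fisher equilibrium.

Section 2 collects the properties of Gale demand, and Sect. 3 defines the class of auctions. The algorithms are given in Sect. 4 and the lower bounds in Sect. 5. The Appendix contains the estimates for multiplicative weights.

**Notation** Coordinates of $x\in\mathbb R^n$ are written $x^{(j)}$, and $\circ$ is the coordinatewise product. The vector of ones is $\mathbf 1$, and $\mathbf 1_S$ is the indicator of a set $S$ of goods. For $p\ge0$, we put $p(S)=\langle p,\mathbf 1_S\rangle$ and $|p|=\langle p,\mathbf 1\rangle$. Further, $a_+=\max\{a,0\}$. The function
$$h(t)=t-\ln t$$
satisfies $h\ge1$ and increases on $[1,\infty)$. By $\kappa=3.146\ldots$ we denote the root of $h(\kappa)=2$ in this interval.

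## 2 Gale Demand and Approximate Equilibrium

There are $n\ge2$ goods in unit supply and $I$ consumers with wealths $w_i>0$, where $\sum_iw_i=1$. Throughout, we impose

**Assumption 2.1** Each utility $u_i:\mathbb R^n_+\to\mathbb R_+$ is continuous, concave and nondecreasing, and $u_i(\mathbf 1)>0$.

The *load* of an allocation $x=(x_i)_{i=1}^I$ is $\ell(x)=\max_j\sum_ix_i^{(j)}$. The allocation is *feasible* if $\ell(x)\le1$. Put
$$\Phi(x)=\sum_iw_i\ln u_i(x_i),\qquad \Phi^*=\max_{\ell(x)\le1}\Phi(x).$$
The function $\Phi$ is concave, and $e^{\Phi(x)}$ is the *Nash welfare* of $x$. Since $u_i(0)\ge0$, concavity gives
$$u_i(y/t)\ge u_i(y)/t,\qquad \Phi(x/t)\ge\Phi(x)-\ln t\qquad(t\ge1).\tag{2.1}$$

**Definition 2.1** (*Approximate Fisher equilibrium* [4]) Prices $p\ge0$ and a feasible allocation $x$ form an $\alpha$-approximate Fisher equilibrium if

- (i) $\langle p,x_i\rangle\le w_i$, and $u_i(y)\le\alpha u_i(x_i)$ for all $y\ge0$ with $\langle p,y\rangle\le w_i$;
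- (ii) every good with a positive price is fully sold.

Following [3], for $p>0$ we consider the logarithmic revenues
$$\mathrm{LR}_i(p)=\max_{y\ge0}\,[w_i\ln u_i(y)-\langle p,y\rangle],\qquad R(p)=\sum_i\mathrm{LR}_i(p),\qquad \mathrm{TLR}(p)=R(p)+|p|.$$
The maximum is attained, because $u_i$ grows at most linearly. A maximizer $x_i$ is a *Gale demand*, and $w_i/u_i(x_i)$ is its *utility price*. A maximizer of $u_i(y)$ subject to $\langle p,y\rangle\le w_i$ will be called a *Fisher demand*.

The function $R$ is nonincreasing. If $x$ consists of Gale demands at $p$ and $d=\sum_ix_i$, then
$$R(p')\ge\Phi(x)-\langle p',d\rangle\quad\text{for all }p'>0,\quad\text{with equality at }p'=p.\tag{2.2}$$
We write $G(p)=\mathrm{TLR}(p)-\Phi^*\ge0$. For a feasible $x$, the *duality gap* $\mathrm{TLR}(p)-\Phi(x)$ is at least $G(p)$.

**Lemma 2.1** *Let $x$ consist of Gale demands at $p>0$. Then:*

- (a) *$w_iu_i(y)/u_i(x_i)\le w_i+\langle p,y-x_i\rangle$ for all $y\ge0$. In particular, $\langle p,x_i\rangle\le w_i$.*
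- (b) *$h(e^{\Phi^*-\Phi(x)})\le1+G(p)$.*
- (c) *If $|p|\ge1$, then $h(|p|)\le1+G(p)$.*

*Proof* Part (a) is from [3]. By concavity of $u_i$, the function
$$t\mapsto w_i\ln\big((1-t)u_i(x_i)+tu_i(y)\big)-t\langle p,y-x_i\rangle$$
is maximal on $[0,1)$ at $t=0$. Differentiation gives the inequality, and $y=0$ gives the budget constraint.

Let $x^*$ be an optimal allocation and $Q=e^{\Phi^*-\Phi(x)}$. Sum (a) with $y=x_i^*$. The inequality of arithmetic and geometric means and (2.2) give
$$Q\le1+|p|-\langle p,d\rangle=1+\mathrm{TLR}(p)-\Phi(x)=1+G(p)+\ln Q.$$
This is (b). Finally, the bundles $x_i^*/|p|$ cost at most one in total. By (2.1), $R(p)\ge\Phi^*-\ln|p|-1$, which is (c). ∎

## 3 Auction Design

**Definition 3.1** (*Auction*) An auction knows $n$ and the wealths, but not the utilities. It adaptively posts finitely many positive price vectors $p[1],\dots,p[T]$, possibly using randomization. In each round, every consumer reports a Gale demand and its utility price. At the end, the auction returns a feasible allocation. The vector $p[T]$ gives the *closing prices*.

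Our algorithms work for any choice among Gale demands. Our lower bounds hold even if consumers report their whole demand sets.

**Definition 3.2** (*Markdown, cut and peak*) The markdown up to round $t$ is
$$m[t]=\sum_{s<t}\max_j\left(\ln\frac{p^{(j)}[s]}{p^{(j)}[s+1]}\right)_+.$$
An auction *has markdown at most $M$* if $m[T]\le M$ on every run. It is *ascending* if this holds with $M=0$. We also measure price movements in money:
$$\mathrm{Cut}=\sum_{t<T}\big|(p[t]-p[t+1])_+\big|,\qquad \mathrm{Peak}=\sum_j\max_tp^{(j)}[t].$$

Clearly, $\mathrm{Peak}\le|p[T]|+\mathrm{Cut}$.

**Remark 3.1** (Markdown as inflation) The vectors $e^{m[t]}p[t]$ are nondecreasing in $t$. Gale demands do not change when prices and wealths are multiplied by a common factor. Hence, markdown $M$ amounts to an ascending auction during which wealths may be inflated by a total factor $e^M$. The averaging rule of [3] has markdown at most $\ln(t+1)$ after $t$ updates.

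**Remark 3.2** (Homogeneous utilities) If all utilities are homogeneous of degree one, the Gale demands at $cp$ are those at $p$ divided by $c$. An auction with markdown at most $M$ can then be made ascending: post $e^{m[t]-M}p[t]$, and finally $p[T]$. The limits proved in Sect. 5 are therefore caused by the absence of homogeneity.

## 4 Algorithm for Approximate Equilibrium

Fix $\varepsilon\in(0,\frac1{20}]$ and set
$$\omega=\frac n\varepsilon,\qquad\delta=\frac{\varepsilon^2}n,\qquad N=\left\lceil\frac{\omega\ln n}{\varepsilon^2}\right\rceil,\qquad p_0=\frac\varepsilon n\mathbf 1.$$
At prices $p\ge p_0$, the total demand for each good is at most $\omega$, by Lemma 2.1(a).

> **Ascending auction with Gale demands (AAG)**
>
> Start with $p=p_0$. Stage $k=1,2,\dots$ proceeds as follows.
>
> **Step 1** Set $\mu=\mathbf 1$.
>
> **Step 2** Repeat $N$ times:
>
> (a) raise the prices, $p\leftarrow p+\frac\delta N\frac\mu{|\mu|}$;
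>
> (b) collect Gale demands $x_i$ at $p$, and put $d=\sum_ix_i$;
>
> (c) update $\mu\leftarrow\mu\circ(\mathbf 1+\frac\varepsilon\omega d)$.
>
> **Step 3** Let $\bar x[k]$ be the average of the $N$ reported allocations, and $\ell_k$ its load. Let $\varphi_k$ be the average of their values $\Phi$. If $\ell_k\le1+3\varepsilon$, stop.
>
> **Output** Take a stage $k$ attaining $V=\max_k\,(\varphi_k-\ln\max\{1,\ell_k\})$, and return $\hat x=\bar x[k]/\max\{1,\ell_k\}$.

Every stage adds the same value $\delta$ to the prices, and the weights $\mu$ direct it to the most overdemanded goods. Only total demands are needed for this. The utility prices serve to compute $\varphi_k$. By concavity and (2.1),
$$V\le\Phi(\hat x)\le\Phi^*.\tag{4.1}$$

Let $p_k$ be the prices after stage $k$, so that $|p_k|=\varepsilon+k\delta$.

**Lemma 4.1** *If AAG does not stop after stage $k$, then*
$$R(p_{k-1})-R(p_k)\ge(1-2\varepsilon)\delta\ell_k\ge\delta.$$

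The proof is given in the Appendix. Thus, $\mathrm{TLR}(p_k)$ does not increase as long as the auction continues. By Lemma 2.1(c), $|p_k|$ stays bounded, so there is a last stage $K$.

The initial value $G(p_0)$ may grow with $n$. The next lemma shows that the dependence on this value disappears once prices have risen by one unit in total.

**Lemma 4.2** *Let $p'$ be the prices in a round of stage $K$ whose reported allocation $x'$ has the smallest value $\Phi$. Then*
$$\max\{\mathrm{TLR}(p_K),\mathrm{TLR}(p')\}\le V+1+5\varepsilon,\qquad\Phi(x')\le V+3\varepsilon.$$

*Proof* By the stopping rule, $\Phi(x')\le\varphi_K\le V+3\varepsilon$. From (2.2) and the monotonicity of $R$, we get $R(p_k)\le\varphi_k$ for all $k$, as well as $R(p_K)\le R(p')\le\Phi(x')$.

Let $k_0=\lceil1/\delta\rceil$. If $K\le k_0$, then $|p'|\le|p_K|\le1+\varepsilon+\delta$, and the claim follows.

Suppose that $K>k_0$, and put $y_k=e^{V-R(p_k)}$. For $1\le k<K$, we have $\ell_k>1$. Hence $V\ge\varphi_k-\ln\ell_k\ge R(p_k)-\ln\ell_k$, that is,
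$$y_k\ell_k\ge1.$$
The number $a=(1-2\varepsilon)\delta\ell_k$ is at most $\delta\omega=\varepsilon$. By Lemma 4.1,
$$y_k-y_{k-1}\ge y_k(1-e^{-a})\ge\left(1-\tfrac\varepsilon2\right)ay_k\ge(1-3\varepsilon)\delta.$$
Consequently $y_{k_0}\ge1-3\varepsilon$, and
$$\mathrm{TLR}(p_{k_0})-V=|p_{k_0}|-\ln y_{k_0}\le1+\varepsilon+\delta-\ln(1-3\varepsilon).$$
Further, $\mathrm{TLR}(p_{K-1})\le\mathrm{TLR}(p_{k_0})$, and within stage $K$ the value of TLR exceeds $\mathrm{TLR}(p_{K-1})$ by at most $\delta$. It remains to note that $\delta\le\varepsilon/40$ and $-\ln(1-3\varepsilon)\le3.6\varepsilon$. ∎

**Theorem 4.1** *Under Assumption 2.1, AAG stops after $O(\varepsilon^{-5}n^2\ln n)$ rounds, and $|p_K|\le b:=\kappa+8\varepsilon$. Moreover:*

- (a) *The duality gap satisfies $\mathrm{TLR}(p_K)-\Phi(\hat x)\le1+5\varepsilon$.*
- (b) *The allocation $\hat x$ has at least $\frac12-2\varepsilon$ of the maximal Nash welfare.*
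- (c) *The allocation $\bar x[K]/(1+3\varepsilon)$ can be completed to a $(1+\kappa+22\varepsilon)$-approximate Fisher equilibrium with prices $p_K/b$.*

*Proof* Part (a) follows from Lemma 4.2 and (4.1). In particular, $G(p_K)\le1+5\varepsilon$. Since $h'>\frac23$ on $[\kappa,\infty)$, Lemma 2.1(c) gives $|p_K|\le b$. Thus $K\le b/\delta$, which bounds the number $KN$ of rounds.

For (b), put $Q=e^{\Phi^*-V-3\varepsilon}$. By Lemma 4.2, $Q\le e^{\Phi^*-\Phi(x')}$. If $Q\ge1$, then Lemmas 2.1(b) and 4.2 yield
$$Q-\ln Q\le1+G(p')\le2+5\varepsilon+V-\Phi^*=2+2\varepsilon-\ln Q.$$
So $Q\le2+2\varepsilon$ in any case, and
$$e^{\Phi(\hat x)-\Phi^*}\ge\frac{e^{-3\varepsilon}}{2+2\varepsilon}\ge\frac12-2\varepsilon.$$

For (c), let $\tilde p=p_K/b$ and $\tilde x=\bar x[K]/(1+3\varepsilon)$. This allocation is feasible. Every vector $p$ posted in stage $K$ satisfies
$$p\le p_K\le p+\delta\mathbf 1\le(1+\varepsilon)p.$$
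By Lemma 2.1(a), $\langle p_K,\bar x_i[K]\rangle\le(1+\varepsilon)w_i$, whence $\langle\tilde p,\tilde x_i\rangle<w_i$.

Let $\langle\tilde p,y\rangle\le w_i$. Then $\langle p,y\rangle\le bw_i$ throughout stage $K$. Lemma 2.1(a) gives $u_i(y)\le(1+b)u_i(x_i)$ for each demand $x_i$ of that stage. Averaging and using (2.1), we obtain
$$u_i(y)\le(1+b)(1+3\varepsilon)u_i(\tilde x_i)\le(1+\kappa+22\varepsilon)u_i(\tilde x_i).$$
Since $|\tilde p|\le1$, the unsold bundle $\mathbf 1-\sum_i\tilde x_i$ costs no more than the total unspent wealth. Divide it in proportion to the unspent wealths. This clears the market, respects the budgets and lowers no utility. ∎

**Remark 4.1** The division by $b$ in (c) needs no price decrease, because $b$ is known in advance. Let consumers bid with the fixed wealths $w_i/b$, and post $p/b$ instead of $p$. The demands are unchanged, and the posted prices ascend to the approximate equilibrium prices themselves.

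Now we allow a markdown $M>0$. Set
$$T=\left\lceil\frac{4M\omega^2\ln(n+1)}{\varepsilon^2}\right\rceil,\quad\beta=1-e^{-M/T},\quad a_t=\beta(1-\beta)^{T-t},\quad\chi=\frac{2\ln(n+1)}\varepsilon.$$

> **Continuation with markdown $M$**
>
> Run AAG and put $p[0]=p_K$. Give weight $\mu^{(j)}=1$ to each good and to an extra index $j=0$. For $t=1,\dots,T$:
>
> **Step 1** Put $\pi^{(j)}[t]=\mu^{(j)}/\sum_{l=0}^n\mu^{(l)}$ for $j=1,\dots,n$.
>
> **Step 2** Post $p[t]=(1-\beta)p[t-1]+\beta(p_0+\pi[t])$. Collect Gale demands $x[t]$ with total $d[t]$.
>
> **Step 3** Multiply $\mu^{(j)}$ by $1+\chi a_t(d^{(j)}[t]-1)$ for $j=1,\dots,n$.
>
> **Output** Let $\bar x=\sum_ta_tx[t]/\sum_ta_t$ and $x''=\bar x/\max\{1,\ell(\bar x)\}$. Return $e^{-M}\hat x+(1-e^{-M})x''$.

**Theorem 4.2** *Under Assumption 2.1, this auction has markdown at most $M$ and duality gap at most $e^{-M}+7\varepsilon$. Moreover, $\mathrm{Cut}\le(1+\varepsilon)M+4$. In particular, any gap $\gamma\in(0,\frac25]$ is achieved in $\mathrm{poly}(n,1/\gamma)$ rounds with $\mathrm{Cut}\le\ln\frac1\gamma+O(1)$.*

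*Proof* We have $p[t]\ge p_0$ and $p[t]\ge(1-\beta)p[t-1]$, which bounds the markdown. The cut in round $t$ is at most $\beta|p[t-1]|$. Since $|p[t]|\le1+\varepsilon+4(1-\beta)^t$ and $\beta T\le M$, the bound on Cut follows.

Apply (2.2) with equality at $p[t]$ and as an inequality at $p[t-1]$:
$$\mathrm{TLR}(p[t])\le(1-\beta)\mathrm{TLR}(p[t-1])+\beta\big(\Phi(x[t])+\langle p_0+\pi[t],\mathbf 1-d[t]\rangle\big).$$
Here $\langle p_0,\mathbf 1-d[t]\rangle\le\varepsilon$, and $\sum_ta_t=1-e^{-M}$. Unrolling the recursion gives
$$\mathrm{TLR}(p[T])\le e^{-M}\mathrm{TLR}(p_K)+(1-e^{-M})\Phi(\bar x)+\varepsilon-\sum_ta_t\langle\pi[t],d[t]-\mathbf 1\rangle.$$

Use Lemma A.1 with the gains $\chi a_t(d^{(j)}[t]-1)$ for the goods and gain zero for the index $0$. From $\beta\le M/T$ we get $\chi\beta\omega^2\le\varepsilon/2$, so the gains lie in $[-\frac12,\frac12]$. Also, $\sum_ta_t^2\le\beta$. Hence
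$$\sum_ta_t\langle\pi[t],d[t]-\mathbf 1\rangle\ge(1-e^{-M})(\ell(\bar x)-1)_+-\chi\beta\omega^2-\frac{\ln(n+1)}\chi.$$
The two error terms add up to at most $\varepsilon$. By (2.1), $\Phi(\bar x)-(\ell(\bar x)-1)_+\le\Phi(x'')$. Together with Theorem 4.1(a), this yields
$$\mathrm{TLR}(p[T])\le e^{-M}\Phi(\hat x)+(1-e^{-M})\Phi(x'')+e^{-M}+7\varepsilon.$$
Concavity of $\Phi$ gives the gap. For the last claim, take $\varepsilon=\gamma/8$ and $M=\ln\frac1\varepsilon$. ∎

## 5 Lower Bounds

Each lower bound uses a random market whose distribution does not depend on the auction. Probabilities refer to both the market and the auction's random choices.

Our utilities are built from finitely many *activities* $(b_a,v_a)$, each consisting of a bundle $b_a\ge0$ and a value $v_a>0$:
$$u(x)=\max\Big\{\sum_a\lambda_av_a:\ \lambda\ge0,\ \sum_a\lambda_a\le1,\ \sum_a\lambda_ab_a\le x\Big\}.\tag{5.1}$$
They satisfy Assumption 2.1. For wealth one and $p>0$, the Gale demands are the bundles $\sum_a\lambda_ab_a$, where $\lambda$ maximizes $\ln\sum_a\lambda_av_a-\sum_a\lambda_a\langle p,b_a\rangle$. With the utility price $q=1/\sum_a\lambda_av_a$, optimality means that for some $z\ge0$,
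$$qv_a-\langle p,b_a\rangle\le z\ \text{ for all }a,\quad\text{with equality if }\lambda_a>0,\qquad z\Big(1-\sum_a\lambda_a\Big)=0.\tag{5.2}$$
It follows that the expenditure is $1-z$, and
$$\mathrm{LR}(p)=z-1-\ln q.\tag{5.3}$$
Strict concavity of the logarithm makes $q$ unique, and then $z$ is unique by (5.3). Therefore, adding activities with $qv_a-\langle p,b_a\rangle<z$ changes neither $(q,z)$ nor the demand set.

**Definition 5.1** (*Nested market*) The goods are the leaves of a complete $D$-ary tree of depth $H$. A uniformly random path from the root to a leaf determines the leaf sets $S_0\supset S_1\supset\dots\supset S_H$ of its subtrees. A single consumer has wealth one and the activities
$$(L_k\mathbf 1_{S_k},\,v_k),\qquad L_k=L_0r^k,\quad v_k=A+BL_k,\qquad k=0,\dots,H,$$
where $A\ge0$, $B>0$, $L_0>0$ and $0<r<1$.

We expose the path gradually, starting at *level* $k=0$. When $p$ is posted, compute $(q,z)$ for the activities $0,\dots,k$.

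- If $k<H$ and $z<qv_{k+1}$, draw $S_{k+1}$, increase $k$, and repeat the computation at the same $p$.
- Otherwise, answer according to the activities $0,\dots,k$.

The unexposed activities have positive costs and values at most $v_{k+1}$. So the answer is correct for the full utility, and
$$z\ge qv_{k+1}\quad\text{whenever an answer is given at a level }k<H.\tag{5.4}$$
At a draw, $qv_k-L_kp(S_k)\le z<qv_{k+1}$, which gives
$$p(S_k)>(1-r)Bq.\tag{5.5}$$

Fix $\eta\in(0,1)$. A draw is *good* if $p(S_{k+1})\le\eta p(S_k)$. Given the past, $S_{k+1}$ is uniform among $D$ disjoint sets, and at most $1/\eta$ of them violate this inequality. Thus all draws are good with probability at least $1-H/(\eta D)$. We always choose $D$ last, making this probability as close to one as needed.

**Lemma 5.1** *Let all draws be good. Put $Q_k=(1-\eta)^k/v_k$, and write $\tilde p=e^mp$ and $\tilde q=e^mq$, where $m$ is the current markdown. Then:*

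- (a) *Every computation at level $k$ gives $\tilde q\ge rQ_k$.*
- (b) *From the draw of $S_{k+1}$ on, $\tilde p(S_k\setminus S_{k+1})\ge(1-\eta)(1-r)BQ_k$.*

*Proof* We use induction on $k$. Let $j\le k$ be the smallest index with $\lambda_j>0$, and put $P_l=\tilde p(S_l)$. If $j=k$, then $1/q\le v_k$, so $\tilde q\ge Q_k$.

Let $j<k$. By (5.2), $\tilde qv_j-L_jP_j\ge\tilde qv_k-L_kP_k$. After division by $L_j$, this reads
$$(B\tilde q-P_k)(1-r^{k-j})\ge P_j-P_k.$$
For $l<k$, we have $v_k\ge r^{k-l}v_l$, and so $(1-\eta)Q_l\ge r^{k-l}Q_k$. Part (b) for the earlier levels gives
$$P_j-P_k\ge(1-r)BQ_k\sum_{l=j}^{k-1}r^{k-l}=rBQ_k(1-r^{k-j}).$$
Hence $B\tilde q\ge P_k+rBQ_k$, which proves (a).

At the draw of $S_{k+1}$, (5.5) gives $P_k>(1-r)B\tilde q$. For $j<k$, the last inequality then yields $\tilde q\ge Q_k$. Thus $P_k>(1-r)BQ_k$ in both cases. Since the draw is good and $\tilde p$ never decreases, (b) follows. ∎

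For the next two theorems, take $A=0$, $B=1$ and $L_0>1$. All activities use the leaf $S_H$, so $u(\mathbf 1)=1$ and $\Phi^*=0$. Condition (5.2) for activity $0$ gives $|p|\ge q-z/L_0$. By (5.3),
$$G(p)\ge h(q)-1+\Big(1-\frac1{L_0}\Big)z.\tag{5.6}$$

**Theorem 5.1** *For all $M\ge0$ and $\varepsilon\in(0,\frac12]$, there is a random market with one consumer such that every auction with markdown at most $M$ has $G(p[T])\ge e^{-M}-\varepsilon$ with probability at least $1-\varepsilon$.*

*Proof* Choose $r$ and $L_0$ with $r^2(1-1/L_0)>1-\varepsilon$. Next, choose $H$ with $L_H\le e^{-M}/8$. Then choose $\eta$ so that $r^2(1-1/L_0)(1-\eta)^H\ge1-\varepsilon$. Suppose that all draws are good, and let $k$ be the level of the last answer.

If $k<H$, then (5.4) and Lemma 5.1(a) give
$$z\ge qL_{k+1}\ge e^{-M}r^2(1-\eta)^H.$$
By (5.6), $G(p[T])\ge(1-\varepsilon)e^{-M}$.

If $k=H$, then Lemma 5.1(a) gives $q\ge e^{-M}r(1-\eta)^H/L_H\ge4$. By (5.6), $G(p[T])\ge h(4)-1>1$. ∎

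Theorems 4.1(a), 4.2 and 5.1 combine to the exact trade-off.

**Corollary 5.1** *Let $M\ge0$. The infimum of the expected duality gaps that auctions with markdown at most $M$ can guarantee on all markets satisfying Assumption 2.1 is $e^{-M}$.*

Markdown counts a fall in a negligible price as much as a fall in a large one. The next theorem shows that the necessary decreases are also large in money.

**Theorem 5.2** *Let $\varepsilon\in(0,\frac1{20}]$ and $\Lambda=\ln\frac1\varepsilon$. There is a random market with one consumer such that, for every auction, the following holds with probability at least $1-\varepsilon$: if $G(p[T])\le\varepsilon$, then*
$$\mathrm{Peak}\ge\Lambda-\ln(\Lambda+1)-4,\qquad\mathrm{Cut}\ge\mathrm{Peak}-\kappa.$$

*Proof* Take $r=1-1/\Lambda$, $\eta=1/\Lambda$, $L_0=1+1/\Lambda$, and $H$ with $r^H\le\varepsilon$. Always $q\ge1/L_0$. Suppose that all draws are good, and let $k$ be the level of the last answer.

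If $k<H$, then (5.4) and (5.6) give $\varepsilon\ge r^{k+1}/(\Lambda+1)$. For $k=H$, the same holds by the choice of $H$. Since $\ln\frac1r\le\frac1{\Lambda-1}$, we obtain
$$k+1\ge(\Lambda-1)\big(\Lambda-\ln(\Lambda+1)\big).$$
By (5.5), each of the $k$ disjoint sets $S_l\setminus S_{l+1}$, $l<k$, had at some time a total price of at least
$$\frac{(1-\eta)(1-r)}{L_0}=\frac{\Lambda-1}{\Lambda(\Lambda+1)}.$$
Using $\frac{(\Lambda-1)^2}{\Lambda(\Lambda+1)}\ge1-\frac3\Lambda$, we get the bound on Peak. Finally, $|p[T]|\le\kappa$ by Lemma 2.1(c). ∎

An ascending auction might disregard its closing prices and keep raising them only to gather information. Even then, it cannot find a nearly optimal allocation.

**Theorem 5.3** *For every $\rho>1-1/e$ and $\gamma>0$, there is a random market on which every ascending auction obtains less than the fraction $\rho$ of the maximal Nash welfare, with probability at least $1-\gamma$.*

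*Proof* Take $A=1-2/e$ and $B=1/e$. Fix $\varepsilon\in(0,1)$ with $(A+B+\varepsilon)/(1-\varepsilon)<\rho$, and put $U=1-\varepsilon$.

There are $I$ consumers with wealths $1/I$. Add $I$ goods to the tree, and assign them to the consumers by an independent uniform bijection $\xi$. Consumer $i$ has the activities $(L_k\mathbf 1_{S_k}/I,v_k)$ and the *hidden* activity
$$\big(\mathbf 1_{S_0}/I+\mathbf 1_{\{\xi(i)\}},\ U\big).$$
The hidden activities are jointly feasible, so the maximal Nash welfare is at least $U$. After multiplication by $I$, each consumer's problem is that of Definition 5.1, with one more activity of cost greater than $p(S_0)$.

Run the auction without the hidden activities. We claim that, for suitable parameters and good draws, every answer satisfies
$$qU-z\le p(S_0).\tag{5.7}$$
Then adding the hidden activities does not change the run.

For $v>A$, put $F(v)=\frac BA\ln\frac v{v-A}$. The inequality $\ln t\le et-2$ at $t=1-A/v$ gives $F(v)\ge\frac1v-1$. Moreover,
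$$F(v_{l+1})-F(v_l)=\int_{L_{l+1}}^{L_l}\frac{B\,dL}{L(A+BL)}\le\frac{(1-r)B}{r^2v_l}.$$
Choose $L_0$ with $F(v_0)\le\varepsilon/4$, then $r$ with $r^2>1-\varepsilon/2$, then $H$ with $L_H\le A$. Finally, choose $\eta$ so that $\theta:=r^2(1-\eta)^H\ge1-\varepsilon/2$. At level $k$, Lemma 5.1(b) yields
$$p(S_0)-p(S_k)\ge\theta\big(F(v_k)-F(v_0)\big)\ge\theta\Big(\frac1{v_k}-1\Big)-\frac\varepsilon4.$$
If $U/v_k>r$, then $1/v_k>\frac12$ and $(\theta-U)/v_k\ge\varepsilon/4$. As $\theta\le r$, we conclude that
$$p(S_0)-p(S_k)\ge\Big(\frac U{v_k}-r\Big)_+.\tag{5.8}$$

Note that $z>0$ implies $\sum_a\lambda_a=1$, and hence $q\le1/v_k$. There are three cases.

- If $k<H$, then (5.4) gives $z\ge qrv_k>0$. So $qU-z\le(U/v_k-r)_+$.
- If $k=H$ and $z>0$, then (5.2) and $L_H\le1$ give $qU-z\le(U/v_H-1)_++p(S_H)$.
- If $k=H$ and $z=0$, then (5.2) and $L_H\le v_H$ give $q\le p(S_H)$.

In each case, (5.8) implies (5.7).

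Let $x$ be the output of the run without hidden activities. It is independent of $\xi$. Denote the leaf $S_H$ by $j^*$. For the full utilities, (5.1) gives
$$u_i(x_i)\le A+BIx_i^{(j^*)}+x_i^{(\xi(i))}.$$
Nash welfare is at most the mean utility, hence at most $A+B+\frac1I\sum_ix_i^{(\xi(i))}$. The last term has expectation at most $1/I$, so it exceeds $\varepsilon$ with probability at most $1/(\varepsilon I)$. It remains to take $I$ and $D$ large. ∎

Finally, let the consumers report Fisher demands. They may report their whole demand sets and optimal utilities. The auction may now return arbitrary prices, unrelated to the posted ones. This covers bidding with any fixed multiple of the wealths, as in Remark 4.1.

**Theorem 5.4** *For every integer $L\ge2$, there is a random market with one consumer and $n=2^{16L^2}+L^2$ goods with the following property. For every ascending auction with Fisher demands, with probability at least $1-\frac1L-e^{-2L^2}$, the output is not an $\alpha$-approximate Fisher equilibrium for any $\alpha<L/10$.*

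*Proof* Take a random path in a binary tree of depth $H=16L^2$. Add $L^2$ goods, and choose one of them, $\xi$, uniformly and independently. The utility (5.1) has the following activities:

- the *nested* activities $(L\mathbf 1_{S_k},v_k)$ with $v_k=2-2^{k-H-1}$, $k=0,\dots,H$;
- the *masking* activity $(\mathbf 1_{S_0}/L,\,2/L)$;
- the *hidden* activity $(\mathbf 1_{S_0}+L\mathbf 1_{\{\xi\}},\,1)$.

The Fisher demand set is determined by the weights $\lambda$ that maximize value at cost at most one, and by the bundles they use. At a level $k<H$, we now draw $S_{k+1}$ as soon as $Lp(S_k)\ge\frac12$.

First, suppose that $k<H$ and $Lp(S_k)<\frac12$. We show that optimal weights use only the nested activities $0,\dots,k$. Assume that these have total weight $1-\tau$ with $\tau>0$. Drop all other activities, and add $\tau$ to the weight of activity $k$. This gains value at least $\tau(v_k-v_{k+1})$, and the cost becomes at most $1+\tau/2$. Now mix the result with activity $k$ in proportions $1-\tau$ and $\tau$. The cost is again at most one, and the loss is at most $\tau(v_0-v_k)<\tau(v_k-v_{k+1})$. This contradicts optimality. So answers below level $H$ depend neither on the unexposed sets nor on $\xi$.

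Given the past, each draw has $p(S_{k+1})\le\frac12p(S_k)$ with probability at least $\frac12$. After such a draw, $p(S_k\setminus S_{k+1})\ge\frac1{4L}$ forever. By the Azuma–Hoeffding inequality, the probability of reaching level $H$ with fewer than $H/4$ such draws is at most $e^{-H/8}=e^{-2L^2}$. Outside this event, $p(S_0)\ge L$ at level $H$.

In that situation, the hidden activity is still not used. If it costs at least as much as the nested activity $H$, it is dominated by the latter. Otherwise every activity costs at least one, so $\sum_a\lambda_a\le1$ follows from the budget constraint. Weight $t$ on the hidden activity can then be replaced by weight $Lt$ on the masking activity, which costs less and gives twice the value.

Thus, outside the exceptional event, the run coincides with the run without the hidden activity. The output $(p,x)$ of the latter is independent of $\xi$. For it to be an approximate equilibrium, we need $|p|\le1$ and $x\le\mathbf 1$. Then
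$$u(x)\le\frac2L+\frac2L+\frac1L=\frac5L,$$
the three terms bounding the contributions of the three kinds of activities. At most $L$ of the added goods have a price above $1/L$. Unless $\xi$ is one of them, the hidden activity costs at most two, and the consumer can afford utility $\frac12$. This forces $\alpha\ge L/10$. ∎

## Appendix

### Multiplicative Weights

The following estimate is standard; see [14]. It holds for every sequence of gains, including adaptively chosen ones.

**Lemma A.1** *Let $g[1],\dots,g[T]\in[-\frac12,\frac12]^s$. Put $\mu[1]=\mathbf 1$, $\mu[t+1]=\mu[t]\circ(\mathbf 1+g[t])$ and $\pi[t]=\mu[t]/|\mu[t]|$. Then, for every index $j$,*
$$\sum_t\langle\pi[t],g[t]\rangle\ge\sum_t\Big(g^{(j)}[t]-\big(g^{(j)}[t]\big)^2\Big)-\ln s.$$

*Proof* We have $|\mu[t+1]|=|\mu[t]|\,(1+\langle\pi[t],g[t]\rangle)$. Hence
$$\sum_t\ln\big(1+g^{(j)}[t]\big)\le\ln|\mu[T+1]|\le\ln s+\sum_t\langle\pi[t],g[t]\rangle.$$
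Now use $\ln(1+a)\ge a-a^2$ for $|a|\le\frac12$. ∎

### Proof of Lemma 4.1

Number the rounds of stage $k$ by $t=1,\dots,N$, with $p[0]=p_{k-1}$. Let $\pi[t]$ be the normalized weights used in round $t$. The total demand $d[t]$ is observed *after* the increase $p[t]-p[t-1]=\frac\delta N\pi[t]$. Therefore (2.2) gives
$$R(p[t-1])-R(p[t])\ge\frac\delta N\langle\pi[t],d[t]\rangle.$$
Apply Lemma A.1 to the gains $\frac\varepsilon\omega d[t]\in[0,\varepsilon]^n$ and to a good attaining the load $\ell_k$. Since $\ell_k>1$,
$$\frac1N\sum_t\langle\pi[t],d[t]\rangle\ge(1-\varepsilon)\ell_k-\frac{\omega\ln n}{\varepsilon N}\ge(1-\varepsilon)\ell_k-\varepsilon\ge(1-2\varepsilon)\ell_k.$$
Summation over $t$ proves the first inequality. The second follows from $\ell_k>1+3\varepsilon$ and $(1-2\varepsilon)(1+3\varepsilon)\ge1$. ∎
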